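# An Order Barrier for Translation-Invariant Discretizations of Total Variation Denoising, and an Aperiodic Scheme that Breaks It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discretizations of isotropic total variation denoising on the two-dimensional torus are considered. The error is measured in $L^2$, in the worst case over a bounded set of data in $L^\infty\cap BV$. A grid of mesh size $h$ permits an error of order $h^{1/2}$. It is shown that no convex, translation-invariant scheme with a fixed stencil and a fixed number of unknowns per pixel attains this order: on every sufficiently large ball of data it loses a power of $h$. The discrete energy may depend arbitrarily on $h$, and finite elements of any fixed degree on periodic meshes are included. For the staggered grid constraints of Hintermüller, Rautenberg and Hahn and of Condat the exact order is $2/5$, and wider stencils reach every order below $1/2$. Translation invariance cannot be omitted. A scheme with a fixed stencil and position-dependent linear constraints is constructed whose error is $O((h\log(1/h))^{1/2})$ for all bounded data. No regularity of the pre-dual solution is assumed.

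## 1. Introduction

The total variation (TV) model of Rudin, Osher and Fatemi [15] reconstructs an image from a datum $f$ by solving

$$\min\ \tfrac12\|u-f\|^2+\alpha|\mathcal Du|(\Omega)\quad\text{over }u\in BV(\Omega).\tag{1}$$

Hintermüller, Rautenberg and Hahn [11] studied splitting methods for the Fenchel pre-dual of (1), see also [10], and discretized them on a staggered grid. Their computations showed much less direction dependent blur than one-sided differences produce. Condat [9] studied the associated convex constraint set as a definition of the discrete total variation. Chambolle and Pock [8] proved $\Gamma$-convergence for a family of such sets and optimized within it. A common question lies behind these works and the upwind scheme of [6]: can a local discretization solve the genuinely isotropic problem (1) as accurately as the grid allows?

Since solutions have edges, the best possible $L^2$-error is of order $h^{1/2}$. This order is attained for the $\ell^1$-anisotropic total variation [2]. In the isotropic case, error bounds go back to Wang and Lucier [16]. The order $h^{1/2}$ is known for Crouzeix–Raviart and Raviart–Thomas discretizations if the pre-dual problem has a Lipschitz solution [5, 7]. Such a solution need not exist [3], and weaker sufficient conditions are given in [1]. For general $f\in L^\infty\cap BV$, the best published bound known to us is $h^{1/4}$; see [1, 7]. Closest to our lower bounds is the work of Caillaud and Chambolle [5], who found an energy error of order $h^{2/3}$ for forward differences at a diagonal edge.

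In the present paper we answer the question for periodic boundary conditions. For convex translation-invariant schemes the answer is negative, by a power of $h$. If the coefficients may vary from pixel to pixel, it is positive up to a logarithm.

The obstruction can be seen as follows. Take a straight edge of width $\delta\gg h$, and add ripples of amplitude $\delta$ and wavelength $\sqrt\delta$ to its level lines. This raises the total variation by an amount of order $\delta$, and (1) responds by changing the image by order $\sqrt\delta$ in $L^2$. For a suitable direction of the edge, however, the $n$ points of a stencil have distinct normal coordinates. Any values on the stencil are then the values of a function of the normal coordinate alone. When $\sqrt\delta\ll(h/\delta)^{n-2}$, the stencil cannot tell the ripples from a change in the profile of a straight edge. Convexity then forces the scheme either to treat straight edges inaccurately or to overlook the ripples. The main work is to justify this for an unknown energy with auxiliary variables on which no bounds are available.

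Section 2 contains the order barrier (Theorem 2.1). Section 3 is devoted to the pre-dual formulation on a staggered grid. There we prove an error bound for all bounded data (Theorem 3.3) and show that the constraints of [9, 11] have exact worst-case order $2/5$ (Theorem 3.5), against $1/3$ for forward differences. In Section 4 we construct the aperiodic scheme (Theorem 4.1). Its layered, equidistributed weights adapt an idea of Burago and Ivanov [4], who approximated Euclidean distances by a graph up to an additive constant. Two auxiliary proofs are deferred to Appendix A.

*Notation.* Throughout, $\Omega=\mathbb R^2/\mathbb Z^2$. We take $\alpha=1$, which is achieved by dividing $f$ and $u$ by $\alpha$. The norm and inner product of $L^2(\Omega)$ are $\|\cdot\|$ and $(\cdot,\cdot)$, and $|\cdot|$ is the Euclidean norm. We set
$$\mathcal B_M=\{f:\|f\|_\infty+|\mathcal Df|(\Omega)\le M\}.$$
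Let $h=1/N$ with an integer $N\ge2$. The pixels are the squares of side $h$ centred at $hj$, $j\in(\mathbb Z/N)^2$. Grid functions are identified with pixelwise constant functions, and $\Pi_h$ is the $L^2$-projection onto these. Constants $c,C>0$ are independent of $h$.

The solution and the minimal value of (1) are $u(f)$ and $E(f)$. We use the following standard facts. One has $u=u(f)$ if and only if there is a field $\mathbf z$ with

$$|\mathbf z|\le1,\qquad u=f+\operatorname{div}\mathbf z,\qquad|\mathcal Du|(\Omega)=-(u,\operatorname{div}\mathbf z).\tag{2}$$

If $|\mathbf y|\le1$ and $\operatorname{div}\mathbf y\in L^2$, then

$$E(f)\ge-(f,\operatorname{div}\mathbf y)-\tfrac12\|\operatorname{div}\mathbf y\|^2,\tag{3}$$

with equality for $\mathbf y=\mathbf z$. Moreover, $\|u\|_\infty\le\|f\|_\infty$ and $|\mathcal Du|(\Omega)\le\frac12\|f\|^2$.

## 2. Local schemes for the primal formulation

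### 2.1. The order barrier

Fix an integer $r\ge1$ and a finite set $\Sigma\subset\mathbb Z^2$ containing $0$. The *pattern* of $U:(\mathbb Z/N)^2\to\mathbb R^r$ at $j$ is $U[j]=(U(j+\sigma))_{\sigma\in\Sigma}$. A *local scheme of type $(r,\Sigma)$* is a problem

$$\min\ \tfrac12\|U_1-f\|^2+\sum_j\Phi(U[j])\quad\text{over }U,\tag{4}$$

where $\Phi:(\mathbb R^r)^\Sigma\to\mathbb R\cup\{+\infty\}$ is convex and independent of $f$ and $j$. We assume that the minimum is finite and attained for every $f\in L^2(\Omega)$.

The component $U_1$ is the image, and the other components are auxiliary. Infinite values of $\Phi$ encode constraints. No homogeneity, smoothness or consistency is required, and $\Phi$ may depend on $h$ in any way. In particular, smoothing and penalty parameters may be tuned to the mesh.

All minimizers of (4) have the same first component $u_h(f)$. We write $E_h(f)$ for the minimal value and put
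$$\operatorname{Err}_h(M)=\sup_{f\in\mathcal B_M}\|u_h(f)-u(f)\|.$$
A family of schemes, one for each $h$, has *order $\beta$* if $\operatorname{Err}_h(M)=O(h^\beta)$ for every $M$.

Let $\Gamma$ be the Minkowski sum of $r-1$ copies of $\Sigma-\Sigma$, with $\Gamma=\{0\}$ for $r=1$. Let $n=\max\{3,\#(\Sigma+\Gamma)\}$.

**Theorem 2.1** *There are $M_0,c,h_0>0$, depending only on $(r,\Sigma)$, such that every local scheme of type $(r,\Sigma)$ with $h\le h_0$ satisfies*
$$\operatorname{Err}_h(M_0)\ \ge\ c\,h^{\frac{n-2}{2n-3}}=c\,h^{\frac12-\frac1{4n-6}}.$$

**Remark on finite elements.** Suppose instead that the image is $v=\sum_{j,a}U_a(j)\phi_a(x/h-j)$, with finitely many fixed, compactly supported $\phi_a\in L^2$. Let $v_h(f)$ minimize $\frac12\|v-f\|^2+\sum_j\Phi(U[j])$. This describes continuous and discontinuous elements of any fixed degree on periodic meshes.

Adjoin $\Pi_hv$ as a new first component through a linear constraint, and add to $\Phi$ the integral of $\frac12|v-\Pi_hv|^2$ over one pixel. The result is a local scheme of fixed type with $u_h(f)=\Pi_hv_h(\Pi_hf)$. Since $f\mapsto v_h(f)$ is nonexpansive,
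$$\|u_h(f)-u(f)\|\le\|v_h(f)-u(f)\|+Ch^{1/2}\qquad(f\in\mathcal B_{M_0}).$$
Hence the lower bound for this enlarged type also applies to $v_h$.

### 2.2. Rippled edges

For an integer $L\ge1$, let $\theta=x_1+Lx_2$, taken modulo $1$ in $[-\frac12,\frac12)$. Let $\nu$ be the unit vector in the direction $(1,L)$. Fix a smooth $1$-periodic function $\zeta$ with $|\zeta|\le1$, equal to $1$ near $0$ and to $-1$ near $\frac12$. Define
$$u^0=\mathbf 1_{\{\theta>0\}},\qquad\mathbf z^0=\zeta(\theta)\nu,\qquad f^0=u^0-\operatorname{div}\mathbf z^0.$$
By (2), $u(f^0)=u^0$.

Let $b\in C_c^\infty(-1,1)$ be nonzero with $|b|,|b'|\le1$. Given $\delta>0$ and a symmetric probability measure $\mu$ on $[-5\delta,5\delta]$, put

$$q=\lceil\delta^{-1/2}\rceil,\qquad\bar f(x)=\int f^0(x+t\mathbf e_1)\,d\mu(t),\qquad g(x)=b(\theta/\delta)\cos(2\pi qx_2).\tag{5}$$

The next lemma says that a scheme which overlooks the ripple $g$ is inaccurate. Its proof is given in Appendix A.

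**Lemma 2.2** *There is $M_0=M_0(L)$ with the following property. Fix $b$, and consider a sequence of local schemes, of numbers $\delta\to0$ and of measures $\mu$. If*

$$\tfrac12E_h(\bar f+g)+\tfrac12E_h(\bar f-g)\le E_h(f^0)+o(\delta),\tag{6}$$

*then $\liminf\delta^{-1/2}\operatorname{Err}_h(M_0)>0$.*

### 2.3. Proof of Theorem 2.1

Choose a set $\Lambda\supset\Sigma+\Gamma$ of $n$ lattice points. Choose $L$ such that $\ell(j)=j_1+Lj_2$ is injective on $\Lambda$, and let $M_0=M_0(L)$.

If the assertion fails, there is a sequence of schemes with $h\to0$ and $\operatorname{Err}_h(M_0)^2=o(h^{(2n-4)/(2n-3)})$. We can then choose integers $K\to\infty$ such that $\delta=Kh$ satisfies $\operatorname{Err}_h(M_0)^2=o(\delta)$ and $\delta=o(h^{(2n-4)/(2n-3)})$. With $\kappa=2\pi qh$, the second relation gives

$$\kappa K^{n-1}=O\big(\delta^{n-3/2}h^{2-n}\big)\to0.\tag{7}$$

We verify (6) along a subsequence, which contradicts Lemma 2.2. Constants may depend on the subsequence.

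*Step 1: A discrete straight edge.* The datum $f^0$ is invariant under translation by $h(-L,1)$. Average a minimizer of (4) for $f^0$ over the group generated by this translation. This gives a minimizer $U(j)=Y(\ell(j))$, where $Y:\mathbb Z\to\mathbb R^r$ is $N$-periodic. Each residue of $\ell$ modulo $N$ occupies area $h$, so

$$\frac1K\sum_{|k|\le2K}|Y_1(k)-\mathbf 1_{\{k>0\}}|^2\le\frac{2\operatorname{Err}_h(M_0)^2+Ch}{\delta}\to0.\tag{8}$$

For a sequence $V:\mathbb Z\to\mathbb R^r$, write $V\langle k\rangle=(V(k+\ell(\sigma)))_{\sigma\in\Sigma}$. Define the compact, convex, symmetric set
$$Z=\Big\{\sum_{|k|\le3K}c_kY\langle k\rangle\ :\ \sum_kc_k=0,\ |c_k|\le1/K\Big\},$$
and let $Z_{\mathbb C}=Z+\mathrm iZ$.

*Step 2: Perturbations with patterns in $\frac1{11}Z$ cost nothing on average.* Let $\bar U$ be the mean of $U(\cdot+l\mathbf e_1)$ over the integers $|l|\le5K$. Let $\bar f$ be the corresponding mean of $f^0(\cdot+lh\mathbf e_1)$. Suppose that $\Psi$ satisfies

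$$\Psi[j]\in\tfrac1{11}Z\ \text{ for all }j,\qquad\Psi[j]=0\ \text{ unless }|\ell(j)|\le2K\pmod N.\tag{9}$$

If $|\ell(j)|\le2K$, the interval $\ell(j)+[-5K,5K]$ contains $[-3K,3K]$. Thus
$$(\bar U\pm\Psi)[j]=\sum_{|k-\ell(j)|\le5K}\Big(\frac1{10K+1}\pm\frac{c_k}{11}\Big)Y\langle k\rangle,$$
where the $c_k$ depend on $j$ and vanish for $|k|>3K$. Both sums are convex combinations. For the other $j$, the same formula holds with $c_k=0$. Apply convexity of $\Phi$ to both signs and add. The $c_k$ cancel, and summation over $j$ gives
$$\tfrac12\sum_\pm\sum_j\Phi\big((\bar U\pm\Psi)[j]\big)\le\sum_j\Phi(U[j]).$$
Also $\|\bar U_1-\bar f\|\le\|U_1-f^0\|$. By the parallelogram identity, for any $g$,

$$\tfrac12\sum_\pm E_h(\bar f\pm g)\le E_h(f^0)+\tfrac12\|\Psi_1-g\|^2.\tag{10}$$

It remains to find $\Psi$ satisfying (9) whose first component approximates a ripple.

*Step 3: A fixed multiple of $Z_{\mathbb C}$ contains plane waves.* We claim that there is a nondegenerate compact interval $I$, independent of $h$, such that for each $\omega\in I$ some $a\in\mathbb C^r$ satisfies

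$$a_1=1,\qquad\big(a\,e^{\mathrm i\omega\ell(\sigma)/K}\big)_{\sigma\in\Sigma}\in CZ_{\mathbb C}.\tag{11}$$

Let $d=\max_\Sigma|\ell|$, and fix a subspace of $C_c^\infty(-1,1)$ of dimension $4dr+1$. For $\phi$ in this subspace, put
$$V(k)=\sum_l\Big(\phi\big(\tfrac{l+1}K\big)-\phi\big(\tfrac lK\big)\Big)Y(k-l).$$
The requirement that $V(k)=0$ for $K<|k|\le K+2d$ consists of $4dr$ homogeneous linear conditions. It is therefore met by some $\phi=\phi_h$ with $\|\phi_h'\|_\infty=1$. Along a subsequence, $\phi_h\to\phi_0\ne0$.

The coefficients defining $V$ sum to zero, are bounded by $1/K$, and vanish for $|l|>K$. Hence $V\langle k\rangle\in Z$ for $|k|\le2K$. Let $\tilde V$ equal $V$ on $[-K,K]$ and zero elsewhere. Then $\tilde V\langle k\rangle=V\langle k\rangle$ for $|k|\le K+d$, and $\tilde V\langle k\rangle=0$ otherwise.

Set $A(\omega)=K^{-1}\sum_k\tilde V(k)e^{-\mathrm i\omega k/K}$. For large $K$,
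$$\big(A(\omega)e^{\mathrm i\omega\ell(\sigma)/K}\big)_\sigma=\frac1K\sum_ke^{-\mathrm i\omega k/K}\,\tilde V\langle k\rangle\in3Z_{\mathbb C}.$$
By telescoping, (8) and the Cauchy–Schwarz inequality, $V_1(k)=\phi_h(k/K)+o(1)$ uniformly for $|k|\le K$. Thus $A_1$ converges locally uniformly to the Fourier transform of $\phi_0$. Choose $I$ on which this transform does not vanish, and take $a=A(\omega)/A_1(\omega)$.

*Step 4: Elimination of the auxiliary variables.* For $B:\Gamma\to\mathbb R^r$, write $\hat B(\omega)=\sum_\gamma B(\gamma)e^{\mathrm i\omega\ell(\gamma)/K}$. We claim that some $B$ satisfies

$$\max_I|\hat B_1|=1,\qquad\big(\hat B(\omega)e^{\mathrm i\omega\ell(\sigma)/K}\big)_\sigma\in CZ_{\mathbb C}\quad(\omega\in I).\tag{12}$$

Suppose first that $Z$ has interior points. By John's theorem [12], there is a positive definite quadratic form $Q$ with
$$\{Q\le1\}\subset Z\subset\{Q\le r\,\#\Sigma\}.$$
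Extend it by $Q(v)=Q(\operatorname{Re}v)+Q(\operatorname{Im}v)$. For $\xi\in\mathbb R^2$, define a positive definite Hermitian $r\times r$ matrix $G(\xi)$ by
$$a^*G(\xi)a=Q\big((ae^{\mathrm i\xi\cdot\sigma})_\sigma\big).$$
Its entries are trigonometric polynomials with real coefficients and frequencies in $\Sigma-\Sigma$. The first column of its adjugate matrix,
$$p(\xi)=\det G(\xi)\,G(\xi)^{-1}\mathbf e_1,$$
therefore has real coefficients and frequencies in $\Gamma$. Moreover $p_1>0$.

By the Cauchy–Schwarz inequality, $p/p_1$ minimizes $a^*Ga$ subject to $a_1=1$. At the points $\xi=(\omega/K)(1,L)$ with $\omega\in I$, relation (11) thus gives $p^*Gp\le Cp_1^2$. Divide $p$ by the maximum of $p_1$ over these points, and let $B$ be the resulting coefficients. This proves (12), with a constant that depends only on $r\,\#\Sigma$ and the constant in (11).

If $Z$ has no interior points, apply this argument, for fixed $h$, to its closed $\varepsilon$-neighbourhoods. The resulting functions $\hat B$ are bounded on $I$ as $\varepsilon\to0$. So are their coefficients, because $\ell$ is injective on $\Gamma$. Any cluster point satisfies (12).

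*Step 5: Every local configuration is a combination of these waves.* For a scalar lattice function $\psi$, put $(B\psi)(j)=\sum_\gamma B(\gamma)\psi(j+\gamma)$. The pattern $(B\psi)[0]$ depends only on the restriction $v$ of $\psi$ to $\Lambda$. Denote it by $Tv$.

Since $\ell$ is injective on $\Lambda$, each $v\in\mathbb C^\Lambda$ determines a unique polynomial $P_v$ of degree less than $n$ with $P_v(\ell(\lambda)/K)=v(\lambda)$. In any fixed norm on these polynomials,

$$\|P_v\|\le CK^{n-1}\max_\Lambda|v|.\tag{13}$$

Let $v_\omega(\lambda)=e^{\mathrm i\omega\ell(\lambda)/K}$. The interpolation nodes tend to zero. Hence $P_{v_\omega}$ tends to $\sum_{k<n}(\mathrm i\omega x)^k/k!$, uniformly for $\omega\in I$. For $n$ fixed distinct values of $\omega$, these limits form a basis, by Vandermonde's determinant. For large $K$, every $v$ is therefore a combination of the corresponding $v_\omega$, with coefficients bounded by $C\|P_v\|$. From (12) we obtain

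$$Tv\in C\|P_v\|\,Z\qquad(v\in\mathbb R^\Lambda).\tag{14}$$

For the same reason, the linear functionals $P_v\mapsto\sum_\gamma B_1(\gamma)v(\gamma)$ are uniformly bounded. They converge along a subsequence. Their limit $\beta$ is real on real polynomials, and it is nonzero by the normalization in (12).

*Step 6: The ripple.* Fix a nonzero $\chi\in C_c^\infty(-1,1)$. With $\ell(j)$ reduced to $[-N/2,N/2)$, let
$$\psi(j)=\chi(\ell(j)/K)\cos(\kappa j_2).$$
This function is $N$-periodic. For $t=\ell(j)/K$ and $\lambda\in\Lambda$,
$$\psi(j+\lambda)=\cos(\kappa j_2)\,\chi(t+\ell(\lambda)/K)+O(\kappa).$$
By (7) and (13), the last term contributes $o(1)$ to the interpolating polynomial. Uniformly in $j$,
$$P_{\psi(j+\cdot)}(x)=\cos(\kappa j_2)\sum_{k<n}\chi^{(k)}(t)\frac{x^k}{k!}+o(1).$$
Consequently $(B\psi)[j]\in CZ$ by (14), and
$$(B\psi)_1(j)=b_0(t)\cos(\kappa j_2)+o(1),\qquad b_0=\sum_{k<n}\frac{\beta(x^k)}{k!}\chi^{(k)}.$$
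The Fourier transform of $b_0$ is a nonzero polynomial times that of $\chi$, so $b_0\ne0$.

For a small fixed $c>0$, the field $\Psi=cB\psi$ satisfies (9), and $b=cb_0$ is admissible in (5). The difference $\Psi_1-g$ tends to zero uniformly and is supported in a set of area $O(\delta)$. Now (10) gives (6), the desired contradiction. $\square$

## 3. The pre-dual formulation on a staggered grid

### 3.1. Discrete constraint sets

Let $X_0$ be the set of pixel centres and $X_i=X_0+\frac h2\mathbf e_i$ the sets of edge midpoints. A discrete field $\mathbf s=(s_1,s_2)$ has its component $s_i$ on $X_i$. Put
$$\partial_i^hv=\frac{v(\cdot+\frac h2\mathbf e_i)-v(\cdot-\frac h2\mathbf e_i)}h,\qquad\operatorname{div}_h\mathbf s=\partial_1^hs_1+\partial_2^hs_2.$$
A closed convex set $\mathcal R_h\ni0$ of discrete fields defines
$$TV_h(w)=\sup_{\mathbf s\in\mathcal R_h}-(w,\operatorname{div}_h\mathbf s).$$
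As before, $u_h(f)$ and $E_h(f)$ denote the minimizer and the minimum of $\frac12\|w-f\|^2+TV_h(w)$ over pixel functions $w$.

For a smooth field $\mathbf y$, let $I_h\mathbf y$ consist of the edge averages of its normal components. Then $\operatorname{div}_hI_h\mathbf y=\Pi_h\operatorname{div}\mathbf y$.

The following is a version of the primal-dual comparison used in [5, 7].

**Lemma 3.1** *Let $\|f\|_\infty\le M$, and let $u,\mathbf z$ satisfy (2). Suppose that, for some $\eta>0$:*

*(a) every pixel function $w$ satisfies $-(w,\operatorname{div}\mathbf z)\le(1+\eta)TV_h(w)$;*

*(b) some pixel function $w$ satisfies $TV_h(w)\le(1+\eta)|\mathcal Du|(\Omega)$, $\|w-u\|_1\le\eta$ and $\|w\|_\infty\le C_0$.*

*Then $\|u_h(f)-u\|^2\le C(M,C_0)\,\eta$. Condition (a) alone gives $E_h(f)\ge E(f)-\eta M^2/2$.*

*Proof.* By (2), every $w$ satisfies
$$\tfrac12\|w-f\|^2-(w,\operatorname{div}\mathbf z)=E(f)+\tfrac12\|w-u\|^2.$$
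Since $TV_h(u_h)\le M^2/2$, condition (a) gives $E_h(f)\ge E(f)+\frac12\|u_h-u\|^2-\eta M^2/2$. Testing with the function in (b) gives $E_h(f)\le E(f)+C\eta$. $\square$

### 3.2. Interpolated constraints

A signed measure $F$ on $\mathbb R^2$ acts on functions by $Fv(x)=\int v(x+hy)\,dF(y)$. These operators commute, their products correspond to convolutions, and the adjoint $F^*$ is the reflected measure. Let $S_i$ be the uniform probability measure on the segment $[-\frac12\mathbf e_i,\frac12\mathbf e_i]$. Then $\partial_i^h=S_i\partial_i$ and $I_h\mathbf y=(S_2y_1,S_1y_2)$, and $\Pi_hv$ has the values $S_1S_2v$ on $X_0$.

An *interpolation rule* consists of a translate $X$ of $X_0$ and two discrete measures $F_1,F_2$ of mass one, such that $F_is_i$ on $X$ uses only values on $X_i$. The weights are independent of $h$, and are finitely supported or exponentially decaying. Given finitely many rules, let

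$$\mathcal R_h=\{\mathbf s:\ |(F_1s_1,F_2s_2)|\le1\text{ on }X,\text{ for every rule}\}.\tag{15}$$

For finitely supported weights, this is the family considered in [8]. By duality, $TV_h(w)$ is the minimum of $h^2\sum_{\text{rules}}\sum_X|\mathbf v|$ subject to $\sum_{\text{rules}}F_i^*v_i=\partial_i^hw$, with one auxiliary field $\mathbf v$ for each rule. So in this case (15) defines a local scheme in the sense of Section 2.

Call a rule *$m$-consistent* if the measures
$$A_1=F_1S_2,\qquad A_2=F_2S_1$$
have the same moments of total degree less than $m$. Every rule is $1$-consistent.

The next lemma shows that the mismatch between the two components enters only quadratically. Let $\rho(x)=c\exp(-\sqrt{1+|x|^2})$ have integral one on $\mathbb R^2$, and let $\rho_\delta=\delta^{-2}\rho(\cdot/\delta)$.

**Lemma 3.2** *Let $A_1,A_2$ be signed measures of mass one whose total variations have a finite exponential moment. Suppose that their moments of degree less than $m$ agree. If $\varepsilon=h/\delta$ is sufficiently small, the operator*
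$$\mathbf y\mapsto\big(A_1(\rho_\delta*y_1),\,A_2(\rho_\delta*y_2)\big)$$
*has norm at most $1+C\varepsilon^{2m}$, both on bounded vector fields and on vector measures on $\Omega$.*

*Proof.* Put $k_i=A_i\rho_\delta$. Every derivative of $\rho$ satisfies $|\partial^\gamma\rho(x+y)|\le C_\gamma e^{|y|}\rho(x)$. Taylor's formula gives
$$|k_i-\rho_\delta|\le C\varepsilon\rho_\delta,\qquad|k_1-k_2|\le C\varepsilon^m\rho_\delta.$$
For a unit vector $\nu$, the function $\bar k=\nu_1^2k_1+\nu_2^2k_2$ has integral one and is at least $\rho_\delta/2$. Therefore
$$|(k_1\nu_1,k_2\nu_2)|=\big(\bar k^2+\nu_1^2\nu_2^2(k_1-k_2)^2\big)^{1/2}\le\bar k+C\varepsilon^{2m}\rho_\delta.$$
The left side thus has integral at most $1+C\varepsilon^{2m}$. The first assertion follows by taking scalar products with $\nu$, and the second by polar decomposition. $\square$

**Theorem 3.3** *If all rules in (15) are $m$-consistent, then*
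$$\|u_h(f)-u(f)\|\le Ch^{m/(2m+1)}\qquad\text{whenever }\|f\|_\infty\le M,$$
*where $C$ depends only on $M$ and the rules.*

*Proof.* We may assume that $h$ is small. Take $\delta=h^{2m/(2m+1)}$, so that $(h/\delta)^{2m}=\delta$. We verify Lemma 3.1 with $\eta=C\delta$.

By Lemma 3.2, $I_h(\rho_\delta*\mathbf z)\in(1+C\delta)\mathcal R_h$. The set $\mathcal R_h$ contains all fields bounded by a small fixed constant, so $|\mathcal Dw|(\Omega)\le C\,TV_h(w)$. Since $\|\operatorname{div}\mathbf z\|_\infty\le2M$,
$$-(w,\operatorname{div}\mathbf z)\le-(w,\operatorname{div}(\rho_\delta*\mathbf z))+2M\|w-\rho_\delta*w\|_1\le(1+C\delta)TV_h(w).$$
This is (a).

For (b), select one rule and let $w=\Pi_hF_1^*F_2^*(\rho_\delta*u)$. Then $\|w\|_\infty\le C$ and $\|w-u\|_1\le C\delta$. On $X_i$ we have
$$\partial_i^hw=F_i^*S_1S_2V_i,\qquad\mathbf V=\big(A_2^*(\rho_\delta*\mathcal D_1u),\ A_1^*(\rho_\delta*\mathcal D_2u)\big).$$
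For $\mathbf s\in\mathcal R_h$, summation by parts and Lemma 3.2 give
$$-(w,\operatorname{div}_h\mathbf s)=h^2\sum_X(F_1s_1,F_2s_2)\cdot S_1S_2\mathbf V\le\int_\Omega|\mathbf V|\le(1+C\delta)|\mathcal Du|(\Omega).\qquad\square$$

Forward differences correspond to the single rule in which $X=X_0$ and $F_i$ is the unit mass at $\frac12\mathbf e_i$. They also form a scheme with $r=1$ and three stencil points. Theorems 2.1 and 3.3 show that their exact order is $1/3$.

For long stencils and $r=1$, the loss in Theorem 2.1 is asymptotically correct up to a factor of two. The proof is given in Appendix A.

**Corollary 3.4** *A family of local schemes of fixed type and order $\beta>0$ exists if and only if $\beta<1/2$. Let $\beta_n$ be the supremum of the orders attained with $r=1$ and $\#\Sigma\le n$. Then $\beta_3=1/3$ and*
$$\frac12-\frac1{2n-14}\le\beta_n\le\frac12-\frac1{4n-6}\qquad(n\ge9).$$

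### 3.3. The constraints of Hintermüller, Rautenberg and Hahn

Let $\mathcal A_i$ be the mean of the unit masses at $\pm\frac12\mathbf e_i$, and let $\mathcal A=\mathcal A_1\mathcal A_2$ be the four-point average. Bounding the three moduli defined in [11, (58)–(60)] gives the constraint set studied in [9]:

$$|(s_1,\mathcal As_2)|\le1\text{ on }X_1,\qquad|(\mathcal As_1,s_2)|\le1\text{ on }X_2,\qquad|(\mathcal A_1s_1,\mathcal A_2s_2)|\le1\text{ on }X_0.\tag{16}$$

We consider the exact solution of the corresponding convex problem. The componentwise rescaling used in the implementation of [11] is not analysed here.

**Theorem 3.5** *There is an absolute constant $M_0$ such that, for the constraints (16), every $M\ge M_0$ and all sufficiently small $h$,*
$$c\,h^{2/5}\le\operatorname{Err}_h(M)\le C(M)\,h^{2/5}.$$

*Proof.* All measures involved are even, so the three rules are $2$-consistent. Theorem 3.3 gives the upper bound. For the lower bound we verify (6) with $L=1$ and $\delta=h^{4/5}$.

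Suppose that

$$\partial_1^hw=a_1+\mathcal Aa_2\ \text{ on }X_1,\qquad\partial_2^hw=\mathcal Aa_1+a_2\ \text{ on }X_2.\tag{17}$$

Then $-(w,\operatorname{div}_h\mathbf s)=h^2\sum_{X_1}a_1(s_1+\mathcal As_2)+h^2\sum_{X_2}a_2(\mathcal As_1+s_2)$. By (16),

$$TV_h(w)\le\sqrt2\,h^2\Big(\sum_{X_1}|a_1|+\sum_{X_2}|a_2|\Big).\tag{18}$$

We construct two solutions of (17) by sampling smooth functions.

Let $\mu$ have density $\delta^{-1}\varrho(t/\delta)$, where $\varrho\in C_c^\infty(-3,3)$ is an even probability density that is positive on $[-2,2]$. Let $\bar u$ be the corresponding average of $u^0$. It depends only on $x_1+x_2$, so a first solution is
$$w^0=\tfrac12(1+\mathcal A)\bar u,\qquad a_1=a_2=a^0:=\tfrac12\partial_1^h\bar u.$$
Here $h^2\sum_{X_i}|a^0|=1$, and $a^0\ge c/\delta$ on $\{|\theta|\le\frac32\delta\}$.

For any $\psi$, a second solution is
$$w'=(1-\mathcal A^2)\psi,\qquad a_1'=(\partial_1^h-\mathcal A\partial_2^h)\psi,\qquad a_2'=(\partial_2^h-\mathcal A\partial_1^h)\psi.$$
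Take a nonzero $\chi\in C_c^\infty(-1,1)$, a small fixed $\lambda>0$, and
$$\psi=-2\lambda(\delta/h)^2\chi(\theta/\delta)\cos(2\pi qx_2).$$
We have $\mathcal A\psi=\psi+\frac{h^2}8\Delta\psi+O(h^4\|\nabla^4\psi\|_\infty)$. Hence $\|w'-g\|^2=o(\delta)$, where $g$ is given by (5) with $b=\lambda\chi''$. Furthermore,
$$|(\partial_1^h-\partial_2^h)\psi|\le C\lambda(\delta/h)^2q\le C\lambda/\delta,\qquad|(1-\mathcal A)\partial_i^h\psi|\le C\lambda/\delta.$$
The first estimate uses $\delta^{5/2}=h^2$.

The functions $a_i'$ are supported in $\{|\theta|\le\frac32\delta\}$. For small $\lambda$ we thus have $|a_i'|\le|a^0|$ everywhere, and (18) yields
$$\tfrac12\sum_\pm TV_h(w^0\pm w')\le2\sqrt2=|\mathcal Du^0|(\Omega).$$
The pixel function $w^0$ is bounded and satisfies $\|w^0-\bar u\|_1\le Ch$. Also $\|\bar u-\bar f\|\le\|u^0-f^0\|$. By the parallelogram identity,
$$\tfrac12\sum_\pm E_h(\bar f\pm g)\le E(f^0)+o(\delta).$$
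Finally, $\mathbf z^0$ is smooth, so $I_h\mathbf z^0\in(1+Ch)\mathcal R_h$. Lemma 3.1 gives $E(f^0)\le E_h(f^0)+Ch$. This proves (6), and Lemma 2.2 applies. $\square$

**Remark.** The upper bound also holds on the unit square with zero normal flux, which is the setting of [11]. The constraints (16) are invariant under reflection, so even extension of $f$ reduces both the continuous and the discrete problem to periodic ones. The additional constraints at boundary edges hold automatically, since there one component vanishes and the other is an average of numbers in $[-1,1]$.

## 4. An aperiodic staggered grid discretization

### 4.1. The constraint set

Let $\{\cdot\}$ denote the fractional part. For $0\le k<N$, put
$$a_k=4\big\{k(\sqrt5-1)/2\big\}-2,\qquad t_k=\frac{a_k}{\sqrt{1+a_k^2}},$$
and extend both sequences $N$-periodically. We use the classical discrepancy bound for the golden rotation [13, Chapter 2, Section 3]. It provides an absolute constant $C_1$ such that $R=C_1\log N$ satisfies $R\ge1$ and

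$$\Big|\#\{k\in J:a_k<a\}-\frac{a+2}4\,\#J\Big|\le\frac R4\tag{19}$$

for all $a\in[-2,2]$ and all sets $J$ of at most $N$ consecutive integers. In this section, $\delta=Rh$.

We consider oriented paths along pixel edges. A *step of the first family* starts at a pixel corner in row $k$. It moves $d\in\{-2,\dots,2\}$ edges to the right and then one edge upward. Its weight is
$$W=\sqrt5+t_kd\ \ge\ 1/\sqrt5.$$
Three further families are obtained by rotating this one through multiples of a right angle. The weight of a sequence of steps is the sum of their weights.

For a path $\gamma$, let $\mathbf s(\gamma)$ be the flux of $\mathbf s$ towards its left side. Thus each edge contributes $\pm hs_i$. Define $\mathcal R_h$ as the set of all $\mathbf s$ for which there are functions $\chi^1,\dots,\chi^4$ on the pixel corners with

$$0\le\chi^i\le\delta,\qquad\mathbf s(\gamma)\le hW(\gamma)+\chi^i(\text{end of }\gamma)-\chi^i(\text{start of }\gamma)\tag{20}$$

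for every step $\gamma$ of family $i$.

Apart from the bounds on $\chi^i$, there are twenty linear inequalities per pixel. Each involves at most five unknowns. By linear programming duality, the primal problem has the form (4) with fixed $(r,\Sigma)$, except that $\Phi$ now depends on $j$.

**Theorem 4.1** *For the constraints (20),*
$$\|u_h(f)-u(f)\|\le C(M)\big(h\log(1/h)\big)^{1/2}\qquad\text{whenever }\|f\|_\infty\le M.$$

### 4.2. Comparison of weights and lengths

Let $x=(x_k)_{k_0\le k\le k_1}$ be a real sequence with $1\le k_1-k_0\le N$, and put $d_k=x_{k+1}-x_k$. If all $|d_k|\le2$, define
$$\mathcal L(x)=\sum_k\sqrt{1+d_k^2},\qquad W(x)=\sum_k(\sqrt5+t_kd_k).$$
Otherwise both are $+\infty$. Let $\mathcal T(x)$ be the set of sequences $x'$ with the same endpoints as $x$ and with $|x_k'-x_k|\le R$ for all $k$. Minimizing over such a tube is a taut string problem.

**Lemma 4.2** *One has*
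$$\min_{\mathcal T(x)}\mathcal L\le W(x)+R,\qquad\min_{\mathcal T(x)}W\le\mathcal L(x)+R.$$

*Proof.* Put $p_0=2/\sqrt5$ and
$$H_k(p)=\sqrt5-2|p-t_k|,\qquad H(p)=\frac14\int_{-2}^2\Big(\sqrt5-2\Big|p-\frac a{\sqrt{1+a^2}}\Big|\Big)da.$$
Evaluating $H(0)$ and $H'$ shows that $H(p)=\sqrt{1-p^2}$ for $|p|\le p_0$, and $H(p)=\sqrt5-2|p|$ otherwise. Hence, with suprema over all real sequences $(p_k)$,

$$\mathcal L(x)=\sup_p\sum_k\big(p_kd_k+H(p_k)\big),\qquad W(x)=\sup_p\sum_k\big(p_kd_k+H_k(p_k)\big).\tag{21}$$

By (19), each partial sum $G_k=\sum_{l=k_0}^k(H_l-H)$ is $R$-Lipschitz. It is constant on each side of $[-p_0,p_0]$ and satisfies $G_k(p_0)+G_k(-p_0)=0$. Therefore $|G_k|\le R$. Summation by parts gives

$$\Big|\sum_k(H_k-H)(p_k)\Big|\le R+R\sum_k|p_{k+1}-p_k|.\tag{22}$$

The tube is compact and convex. The expressions in (21) are affine in $x$ and concave in $p$. By the minimax theorem and (22),
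$$\min_{\mathcal T(x)}\mathcal L=\sup_p\Big[\sum_k\big(p_kd_k+H(p_k)\big)-R\sum_k|p_{k+1}-p_k|\Big]\le W(x)+R.$$
Exchanging $H$ and $H_k$ proves the second inequality. $\square$

### 4.3. Proof of Theorem 4.1

We may assume that $h$ is small in terms of $M$. We verify Lemma 3.1 with $\eta=C\delta$, where constants depend only on $M$.

*Step 1: Condition (a).* Let $\mathbf y$ be a smooth field with $|\mathbf y|\le1$ and $|\operatorname{div}\mathbf y|\le2M$, and put $\mathbf s=I_h\mathbf y$. Consider a path $\gamma$ of at most $N$ steps from one family, lifted to the plane.

By Lemma 4.2, there is a polygon with the same endpoints and with length at most $hW(\gamma)+\delta$. The area between the two curves is at most $(R+2)h^2$ per step, and there are at most $\sqrt5\,W(\gamma)$ steps. The divergence theorem gives

$$\mathbf s(\gamma)\le(1+C\delta)\,hW(\gamma)+\delta.\tag{23}$$

A longer path can be cut into pieces of $N$ steps and one remainder. Each full piece has $hW\ge1/\sqrt5$. After increasing $C$, inequality (23) therefore holds for paths of any length within one family.

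With this $C$, let $\tilde{\mathbf s}=\mathbf s/(1+C\delta)$. Define $\chi^i(x)$ as the supremum of $\tilde{\mathbf s}(\gamma)-hW(\gamma)$ over all paths of family $i$ ending at $x$, including the empty path. By (23), $0\le\chi^i\le\delta$. Appending one step to a path gives the second inequality in (20). Hence $\tilde{\mathbf s}\in\mathcal R_h$, and
$$-(w,\operatorname{div}\mathbf y)\le(1+C\delta)TV_h(w).$$
Apply this to mollifications of $\mathbf z$ and pass to the limit to obtain (a).

*Step 2: The level lines of $u$.* By (2) and the coarea formula, almost every level set $O=\{u>\tau\}$ minimizes $\operatorname{Per}(O)+\int_O\operatorname{div}\mathbf z$. In two dimensions, the boundary of a minimizer of perimeter plus a bounded volume term is a finite union of disjoint closed $C^1$ curves [14, Part III]. The first variation shows that their unit tangents are $2M$-Lipschitz in arc length. Removing a disc $D$ of radius $\varrho$ from $O$ gives

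$$\operatorname{Per}(O;D)\le2\pi\varrho+2M\pi\varrho^2.\tag{24}$$

Each boundary curve has length at least $\min\{1,\pi/M\}$. Orient it with $O$ on its left. Cut it into arcs with lengths in $[l_0,2l_0]$, where $l_0=1/(10+20M)$. There are at most $\operatorname{Per}(O)/l_0$ arcs in total.

On each arc the tangent turns by at most $1/5<\arctan2-\pi/4$. After a rotation through a multiple of a right angle, the arc is therefore an upward oriented graph over the vertical axis, with slope in $[-2,2]$.

*Step 3: Replacing the arcs by paths.* Sample such an arc on the grid rows that it crosses. In pixel units, this gives a sequence $x$ for which $h\mathcal L(x)$ is at most the length of the arc. Choose $x'\in\mathcal T(x)$ with $W(x')\le\mathcal L(x)+R$.

For $\vartheta\in[0,1)$, the sequence $\lfloor x_k'+\vartheta\rfloor$ has increments in $\{-2,\dots,2\}$. The mean of its weight over $\vartheta$ is $W(x')$. We thus obtain a path $\gamma$ within one family such that $hW(\gamma)$ exceeds the length of the arc by at most $\delta$. It follows the arc at distance at most $C\delta$, and its endpoints lie within $Ch$ of those of the arc.

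Join consecutive paths by at most $C$ grid edges near the common endpoint of their arcs. Each such edge is itself a step, with $d=0$, of one of the families. Let $\mathbf s\in\mathcal R_h$, and sum (20) along each path and each joining edge. The total flux of $\mathbf s$ through the resulting closed grid curves is at most $(1+C\delta)\operatorname{Per}(O)$.

The difference between these curves and $\partial O$ is a sum of thin loops, one for each arc. The winding number of such a loop vanishes outside the $C\delta$-neighbourhood of the arc. It is bounded by $C$, since almost every line parallel to the rows meets the loop at most $C$ times.

An arc that meets a disc of radius $C\delta$ has length at least $C\delta$ in the concentric disc of twice that radius. By (24), the neighbourhoods of the arcs therefore have bounded overlap.

Add the winding numbers to $\mathbf 1_O$. The resulting integer-valued function $w_O$ has the closed grid curves as its oriented boundary. It is thus a pixel function, and $-(w_O,\operatorname{div}_h\mathbf s)$ is the flux estimated above. We have shown that

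$$TV_h(w_O)\le(1+C\delta)\operatorname{Per}(O),\qquad\|w_O-\mathbf 1_O\|_1\le C\delta\operatorname{Per}(O),\qquad\|w_O\|_\infty\le C.\tag{25}$$

*Step 4: Condition (b).* There are only finitely many integer-valued pixel functions bounded by $C$. So functions satisfying (25) can be selected measurably in $\tau$. Put
$$w=-M+\int_{-M}^Mw_{\{u>\tau\}}\,d\tau.$$
The functional $TV_h$ is sublinear and is unchanged by adding constants. The coarea formula and (25) give (b). Lemma 3.1 now yields $\|u_h(f)-u(f)\|^2\le C\delta\le Ch\log N$. $\square$

## 5. Conclusion

For the periodic isotropic TV-problem, convex translation-invariant schemes of fixed type attain precisely the worst-case orders below $1/2$. Optimizing or learning the coefficients of a fixed stencil cannot remove this gap. Within this class, the staggered constraints of [9, 11] have order $2/5$ and forward differences have order $1/3$. This gives a rigorous counterpart of the advantage observed numerically in [11].

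A fixed stencil with aperiodic coefficients reaches $h^{1/2}$ up to the square root of a logarithm. We do not know whether this factor can be removed. Our lower bounds concern uniform error estimates: the data that realize them may depend on $h$, although their norms stay bounded.

## Appendix A. Proofs of Lemma 2.2 and Corollary 3.4

*Proof of Lemma 2.2.* Averaging translates does not increase the supremum norm or the total variation. Also $\|g\|_\infty\le1$ and $|\mathcal Dg|(\Omega)\le2\sqrt{1+L^2}+4\pi q\delta$. Hence there is $M_0(L)$ such that $f^0$ and $\bar f\pm g$ belong to $\mathcal B_{M_0}$ for small $\delta$. Moreover,

$$\|\bar f\pm g-f^0\|\le C\sqrt\delta.\tag{A.1}$$

*Step 1: The continuous problem detects the ripple.* For $0<\lambda\le1$, set
$$\mathbf p=\lambda\sqrt\delta\,b(\theta/\delta)\sin(2\pi qx_2)\,(-L,1).$$
Then $\mathbf p\cdot\mathbf z^0=0$ and $\operatorname{div}\mathbf p=2\pi\lambda q\sqrt\delta\,g$. With $\gamma=(1+C\lambda^2\delta)^{-1}$, the fields $\gamma(\mathbf z^0\mp\mathbf p)$ are bounded by one. Use them in (3) for the data $\bar f\pm g$ and take the mean:
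$$\tfrac12\sum_\pm E(\bar f\pm g)\ge-\gamma(\bar f,\operatorname{div}\mathbf z^0)+\gamma(g,\operatorname{div}\mathbf p)-\tfrac12\|\operatorname{div}\mathbf z^0\|^2-\tfrac12\|\operatorname{div}\mathbf p\|^2.$$
Since $\mu$ is symmetric and $\mathbf z^0$ is smooth, $(\bar f-f^0,\operatorname{div}\mathbf z^0)=O(\delta^2)$. Also $\|g\|^2=\frac\delta2\int b^2$ and $q\sqrt\delta\to1$. Equality in (3) for $f^0$ now gives
$$\tfrac12\sum_\pm E(\bar f\pm g)\ge E(f^0)+\Big(\pi\lambda\int b^2-C\lambda^2-o(1)\Big)\delta.$$
For a small fixed $\lambda$, the right side is eventually at least $E(f^0)+c\delta$.

*Step 2: From energies to solutions.* The function $E_h$ is convex. Testing with a minimizer for $f$ shows that
$$E_h(f+v)\le E_h(f)+(f-u_h(f),v)+\tfrac12\|v\|^2.$$
Thus $E_h$ is differentiable, with gradient $f-u_h(f)$. Likewise, $E$ has gradient $f-u(f)$. On the convex set $\mathcal B_{M_0}$, the difference $E_h-E$ is therefore Lipschitz with constant $\operatorname{Err}_h(M_0)$. Combining Step 1, (6) and (A.1), we obtain
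$$c\delta\le o(\delta)+C\sqrt\delta\,\operatorname{Err}_h(M_0).\qquad\square$$

*Proof of Corollary 3.4.* The upper bounds on the orders follow from Theorem 2.1, and forward differences give $\beta_3=1/3$. It remains to construct, for each $k\ge1$, a scheme with $r=1$, with $4k+5$ stencil points, and with order $2k/(4k+1)$.

By Vandermonde's determinant, there is a real linear combination $P(\xi)$ of the functions $\cos((l+\frac12)\xi)$, $0\le l<k$, with
$$P(\xi)=\frac{\xi/2}{\sin(\xi/2)}+O(\xi^{2k}).$$
The function $P(\xi)+\mathrm i\sin^{2k+1}(\xi/2)$ is the symbol of a real filter supported on $\pm\frac12,\dots,\pm(k+\frac12)$. It has no real zero, because its imaginary part vanishes only on $2\pi\mathbb Z$, where $P=\pm1$. Its reciprocal is analytic near the real axis and changes sign under $\xi\mapsto\xi+2\pi$. The inverse filter therefore has exponentially decaying weights on the half-integers.

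Let $T_i$ be this finite filter acting in direction $i$, and set
$$TV_h(w)=h^2\sum_{X_0}\big|(T_1\partial_1^hw,\ T_2\partial_2^hw)\big|.$$
The stencil is a cross with $4k+5$ points. The corresponding constraint set is (15) with the single rule $F_i=(T_i^*)^{-1}$. Both $F_1S_2$ and $F_2S_1$ have the same moments of degree less than $2k$ as $S_1S_2$. Theorem 3.3 gives the order $\frac12-\frac1{8k+2}$. For $n\ge9$, the choice $k=\lfloor(n-5)/4\rfloor$ satisfies $8k+2\ge2n-14$. $\square$
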